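\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{On the response of stable quantum linear systems to photon-Gaussian input fields: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the transfer theorem of Zhang and James for photon-Gaussian states. Such a state is specified by a matrix of square-integrable pulses and a zero-mean stationary Gaussian state with bounded spectral density. The theorem says that an asymptotically stable quantum linear system, started in vacuum, maps a photon-Gaussian input to a photon-Gaussian steady-state output, and that the transfer function determines the new pulses and spectral density. We obtain the form of the output state, both transfer relations and the normalization from one substitution in the Heisenberg picture. The stable inverse and the Kronecker-product calculation of the original proof are not needed. The argument also proves that the steady state exists, as a limit of characteristic functions and of all moments.
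\end{abstract}

\section{Introduction}

A stable classical linear system $G$ with transfer function $\Xi_G$ acts on a finite-energy signal $\xi$, and on stationary Gaussian noise with spectral density $R$, according to the rules \cite{KS72}
\begin{align}
\xi_{out}[s] &= \Xi_G[s]\,\xi_{in}[s], \label{eq:pulse}\\
R_{out}[i\omega] &= \Xi_G[i\omega]\,R_{in}[i\omega]\,\Xi_G[i\omega]^\dag . \label{eq:spectrum}
\end{align}

\emph{Quantum linear systems} model cavities, beam splitters and parametric amplifiers \cite{GZ00}. Their response to Gaussian light follows the classical pattern. Single photons are not Gaussian, and they need a separate treatment. A cavity only reshapes the pulse of a photon \cite{Milburn08}, but an amplifier produces a more complicated state. To describe it, Zhang and James \cite{ZJ13} introduced the class $\mathcal F$ of \emph{photon-Gaussian} states $\rho_{\xi,R}=P_\xi\rho_RP_\xi^\ast$. Here $\rho_R$ is Gaussian, and $P_\xi$ is a product of field operators determined by a pulse matrix $\xi$. Their main result \cite[Theorem 5]{ZJ13} is that an asymptotically stable system preserves $\mathcal F$ in steady state, and that $\xi$ and $R$ obey (\ref{eq:pulse}) and (\ref{eq:spectrum}).

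The proof in \cite{ZJ13} moves the evolution $U$ past $P_{\xi_{in}}$. This calls for the operators $UbU^\ast$, whereas the system equations describe $U^\ast bU$. The authors therefore construct a non-causal stable inverse of $G$ and compute with its impulse response. They then verify the normalization of the output in a second calculation, which for $m$ channels involves $2m$-fold frequency integrals of Kronecker products. The existence of the limiting state for the Gaussian part is taken for granted. The multi-photon extensions \cite{Zhang14,Zhang17} also use the inverse system; see \cite{ZD22} for a survey.

Our aim is to prove the theorem more simply, for any number of channels and for active as well as passive systems. We leave the state fixed and evolve a field observable $X$. In steady state $U^\ast XU$ becomes $\alpha(X)$, where $\alpha$ substitutes the steady-state output field for the input field. This substitution turns $P_{\xi_{out}}$ into $P_{\xi_{in}}$, and so the output expectation of $X$ is
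\[
\E_{R_{in}}[P_{\xi_{in}}^\ast\,\alpha(X)\,P_{\xi_{in}}]
=\E_{R_{in}}[\alpha(P_{\xi_{out}}^\ast XP_{\xi_{out}})]
=\E_{R_{out}}[P_{\xi_{out}}^\ast XP_{\xi_{out}}].
\]
This identifies the output state, and the case $X=I$ is its normalization. The complete proof consists of Lemma \ref{lem:steady}, Lemma \ref{lem:wick} (a form of Wick's theorem), and three short steps in the Appendix. From \cite{ZJ13} we take only the model and the definitions.

The tools are familiar. Linear substitutions in Gaussian states belong to the standard theory of the canonical commutation relations \cite[Sec.~5.2]{BR97}. Rewriting an output mode in terms of input modes is common in quantum optics, e.g., \cite[Eq.~(7)]{TCKM23}. The Heisenberg picture is used for single photons in passive networks in \cite{YJ14}, and photon-added Gaussian states are studied through their correlation functions in \cite{WFPT17}. The flat-unitary relation (\ref{eq:flat}) is known from \cite{GJN10} and is also used in \cite{ZJ13}; we read it off from the commutation relations. What is offered here is the arrangement of these tools into a short and complete proof.

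\emph{Notation.} We follow \cite{ZJ13}. An asterisk denotes the complex conjugate or operator adjoint, $\#$ applies it entrywise, and $x^\dag=(x^\#)^T$. We write
\[
\breve x=\begin{bmatrix}x\\ x^\#\end{bmatrix},\qquad
\Delta(M,N)=\begin{bmatrix}M&N\\ N^\#&M^\#\end{bmatrix},\qquad
J_k=\begin{bmatrix}I_k&0\\0&-I_k\end{bmatrix},\qquad J=J_m .
\]
Matrices $\Delta(M,N)$ are called doubled-up; they are closed under sums, products and adjoints. The space $\HH=L^2(\mathbb R,\mathbb C^{2m})$ has inner product $(f,h)=\int f(r)^\dag h(r)\,dr$, and $\dag$ also denotes the adjoint of an operator on $\HH$. The two-sided Laplace transform is $f[s]=\int e^{-sr}f(r)\,dr$. Integrals without limits are over $\mathbb R$. All limits are taken jointly as $t_0\to-\infty$ and $t\to\infty$.

\section{Quantum Linear Systems}

We recall the model in Sec.~\ref{sec:dynamics}, pass to steady state in Sec.~\ref{sec:steady}, and record the one property of Gaussian states that we need in Sec.~\ref{sec:gauss}.

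\subsection{Dynamics}\label{sec:dynamics}

The system $G$ has $n$ oscillators $a$ and is driven by $m$ boson fields $b(r)$. The two families commute with each other, and entrywise
\[
[\breve a,\breve a^\dag]=J_n,\qquad [\breve b(r),\breve b^\dag(r')]=\delta(r-r')J .
\]
The parameters are a unitary matrix $S_-$, a coupling $L=C_-a+C_+a^\#$, and a Hamiltonian $H=\frac12\breve a^\dag\Omega\breve a$, where $\Omega=\Delta(\Omega_-,\Omega_+)$ is Hermitian. They determine a unitary evolution $U(t,t_0)$ of the system and field. The operators $\breve a(r)=U(r,t_0)^\ast\breve aU(r,t_0)$ and $\breve b_{out}(r)=U(r,t_0)^\ast\breve b(r)U(r,t_0)$ satisfy \cite{GZ00,ZJ13}
\begin{equation}\label{eq:system}
\dot{\breve a}(r)=A\breve a(r)+BS\breve b(r),\qquad
\breve b_{out}(r)=C\breve a(r)+S\breve b(r),\qquad \breve a(t_0)=\breve a,
\end{equation}
with the doubled-up matrices
\[
S=\Delta(S_-,0),\quad C=\Delta(C_-,C_+),\quad B=-J_nC^\dag J,\quad A=\tfrac12BC-iJ_n\Omega .
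\]
As in the steady-state theory of \cite{ZJ13}, we assume throughout that $G$ is \emph{asymptotically stable}, meaning that $A$ is Hurwitz.

Write $U=U(t,t_0)$. This operator acts only on the system and on the field in $[t_0,t]$, and it factors as $U(t,r)U(r,t_0)$. Hence
\begin{equation}\label{eq:UbU}
U^\ast\breve b(r)U=\begin{cases}\breve b_{out}(r),& r\in[t_0,t],\\ \breve b(r),&\text{otherwise.}\end{cases}
\end{equation}

\subsection{Steady-state input-output relations}\label{sec:steady}

The impulse response of $G$ is $g_G(r)=\delta(r)S+1_{[0,\infty)}(r)Ce^{Ar}BS$. Let $\G f=g_G\ast f$. By stability, $\G$ is a bounded operator on $\HH$. In the frequency domain it is multiplication by the square matrix
\[
\Xi_G[i\omega]=S+C(i\omega I-A)^{-1}BS .
\]
For $f\in\HH$, define the field operator
\[
\Phi(f)=\int\breve b^\dag(r)f(r)\,dr .
\]
Let $\bar f$ be obtained from $f^\#$ by exchanging its upper and lower halves. Then
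\begin{equation}\label{eq:ccr}
\Phi(f)^\ast=\Phi(\bar f),\qquad [\Phi(f)^\ast,\Phi(h)]=(f,Jh).
\end{equation}

\begin{lemma}\label{lem:steady}
Let $G$ be asymptotically stable. For every $f\in\HH$,
\begin{equation}\label{eq:limit}
U^\ast\Phi(f)U=\Phi(f')+\breve a^\dag v_f,\qquad
\text{where } f'\to\G^\dag f\text{ in }\HH\text{ and } v_f\to0\text{ in }\mathbb C^{2n}.
\end{equation}
Moreover,
\begin{equation}\label{eq:flat}
\G J\G^\dag=J=\G^\dag J\G .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Solving (\ref{eq:system}) gives $\breve b_{out}(r)=Ce^{A(r-t_0)}\breve a+\int_{t_0}^rg_G(r-\tau)\breve b(\tau)\,d\tau$. Let $\chi$ be multiplication by the indicator of $[t_0,t]$. By (\ref{eq:UbU}), the equality in (\ref{eq:limit}) holds with
\[
f'=(I-\chi)f+\chi\G^\dag\chi f,\qquad
v_f=\int_{t_0}^te^{A^\dag(r-t_0)}C^\dag f(r)\,dr .
\]
The projections $\chi$ tend strongly to $I$, so $f'\to\G^\dag f$. Choose $c,\gamma>0$ with $\|Ce^{Ar}\|\le ce^{-\gamma r}$ for $r\ge0$. For $t_0<0$, splitting the integral at $t_0/2$ and applying the Cauchy--Schwarz inequality gives
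\[
|v_f|\le\frac{c}{\sqrt{2\gamma}}\left(\|f1_{(-\infty,t_0/2]}\|+e^{\gamma t_0/2}\|f\|\right)\to0 .
\]

Conjugation by $U$ preserves the commutator in (\ref{eq:ccr}). Therefore
\[
(f,Jh)=(f',Jh')+v_f^\dag J_nv_h\to(\G^\dag f,J\G^\dag h),
\]
which proves $\G J\G^\dag=J$. Thus $J\Xi_G[i\omega]^\dag J$ is a right inverse of $\Xi_G[i\omega]$. A right inverse of a square matrix is also a left inverse, so $\G^\dag J\G=J$.
\end{IEEEproof}

\subsection{Gaussian states}\label{sec:gauss}

A zero-mean stationary Gaussian field state $\rho_R$ has an expectation $\E_R[\,\cdot\,]=\Tr[\rho_R\,\cdot\,]$ that satisfies
\begin{equation}\label{eq:gauss}
\E_R[\Phi(f)^\ast\Phi(h)]=(f,Rh),\qquad
\E_R[e^{i\Phi(f)}]=e^{-(f,Rf)/2}\ \text{ when } f=\bar f .
\end{equation}
The operator $R\ge0$ is multiplication by the spectral density $R[i\omega]$ in the frequency domain. As in \cite{ZJ13}, it is defined on all of $\HH$, and is therefore bounded.

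A \emph{linear form} is an operator $Z=\Phi(f)+\breve a^\dag v$. Let $|\phi\rangle$ be the vacuum state of the oscillators. The joint state $|\phi\rangle\langle\phi|\otimes\rho_R$ is again zero-mean Gaussian, that is, $e^{iZ}$ has expectation $e^{-\E_R[Z^2]/2}$ for self-adjoint $Z$. We keep the symbol $\E_R$ for this joint state. Its second moments are
\begin{equation}\label{eq:second}
\E_R[(\Phi(f)+\breve a^\dag v)^\ast(\Phi(h)+\breve a^\dag w)]=(f,Rh)+v^\dag\,\mathrm{diag}(I_n,0)\,w .
\end{equation}

A \emph{word} is a product
\[
X=Z_1\cdots Z_p\,e^{iZ_0}\,Z_{p+1}\cdots Z_q,\qquad 0\le p\le q,
\]
where the $Z_j=\Phi(f_j)+\breve a^\dag v_j$ are linear forms and $Z_0$ is self-adjoint. It is a \emph{field word} if all $v_j$ vanish. The expectations of field words include all moments ($Z_0=0$) and the characteristic function ($q=0$), so they determine a field state.

\begin{lemma}\label{lem:wick}
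The expectation $\E_R[X]$ of a word is jointly continuous in its coefficients $(f_j,v_j)\in\HH\times\mathbb C^{2n}$.
\end{lemma}

\begin{IEEEproof}
Self-adjoint linear forms obey the Weyl relation $e^{iY}e^{iY'}=e^{-[Y,Y']/2}e^{i(Y+Y')}$. Hence, for self-adjoint $Y_j$ and real $s_j$,
\[
\E_R[e^{is_1Y_1}\cdots e^{is_lY_l}]
=\exp\Big(-\frac12\sum_js_j^2\,\E_R[Y_j^2]-\sum_{j<k}s_js_k\,\E_R[Y_jY_k]\Big).
\]
By linearity we may assume that every $Z_j$ is self-adjoint. Take the $Y_j$ to be the forms of $X$, in order. Set the parameter of $Z_0$ equal to $1$, and apply $-i\,\partial/\partial s_j$ at $0$ in each of the other parameters. This expresses $\E_R[X]$ as $e^{-\E_R[Z_0^2]/2}$ times a polynomial in the numbers $\E_R[Z_jZ_k]$. These are continuous by (\ref{eq:second}).
\end{IEEEproof}

\section{Photon-Gaussian States}

For $\eta\in L^2(\mathbb R)$, let $B_j^\ast(\eta)=\int\eta(r)b_j^\ast(r)\,dr$ and let $B_j(\eta)$ be its adjoint. A \emph{pulse matrix} is a $2m\times2m$ function $\xi=\Delta(\xi^-,\xi^+)$ with square-integrable entries. Writing $\xi^k\in\HH$ for its $k$th column, put
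\begin{equation}\label{eq:P}
P_\xi=\prod_{k=1}^m\sum_{j=1}^m\left(B_j^\ast(\xi^-_{jk})-B_j(\xi^+_{jk})\right)=\Phi(J\xi^1)\cdots\Phi(J\xi^m).
\end{equation}
The factors need not commute, and are always kept in this order.

\begin{definition}[{\cite[Definition 1]{ZJ13}}]\label{def:F}
Let $\xi$ be a pulse matrix and $\rho_R$ a Gaussian state as in (\ref{eq:gauss}), such that
\begin{equation}\label{eq:norm}
\E_R[P_\xi^\ast P_\xi]=1 .
\end{equation}
The \emph{photon-Gaussian} state $\rho_{\xi,R}=P_\xi\rho_RP_\xi^\ast$ is the state with expectation $X\mapsto\E_R[P_\xi^\ast XP_\xi]$. The class of these states is $\mathcal F$.
\end{definition}

\begin{remark}
In \cite{ZJ13}, condition (\ref{eq:norm}) appears as a $2m$-fold integral of Kronecker products. That integral is $\E_R[P_\xi^\ast P_\xi]$ multiplied out, with $\Phi(J\xi^k)^\ast=\int\xi^k(r)^\dag J\breve b(r)\,dr$ and $\Phi(J\xi^k)=\int\xi^k(r)^T\Theta\breve b(r)\,dr$, where $\Theta=\left[\begin{smallmatrix}0&I_m\\-I_m&0\end{smallmatrix}\right]$. The two definitions thus give the same class.
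\end{remark}

Suppose that the joint state at time $t_0$ is $|\phi\rangle\langle\phi|\otimes\rho_{\xi_{in},R_{in}}$. The field state at time $t$ is $\rho_{t,t_0}=\Tr_{sys}[U(|\phi\rangle\langle\phi|\otimes\rho_{\xi_{in},R_{in}})U^\ast]$. This means that, for each field word $X$,
\begin{equation}\label{eq:finite}
\Tr[\rho_{t,t_0}X]=\E_{R_{in}}[P_{\xi_{in}}^\ast\,U^\ast XU\,P_{\xi_{in}}],
\end{equation}
where $U^\ast XU$ is the word obtained by applying (\ref{eq:limit}) to each form in $X$. The \emph{steady-state output state} is the limit of $\rho_{t,t_0}$. We can now state the transfer theorem, whose proof is in the Appendix.

\begin{theorem}[{Zhang and James \cite[Theorem 5]{ZJ13}}]\label{thm:main}
Let $G$ be asymptotically stable and initially in the vacuum state, and let the input state be $\rho_{\xi_{in},R_{in}}\in\mathcal F$. Put $\xi_{out}=g_G\ast\xi_{in}$ and $R_{out}=\G R_{in}\G^\dag$, that is,
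\[
\xi_{out}[s]=\Xi_G[s]\xi_{in}[s],\qquad
R_{out}[i\omega]=\Xi_G[i\omega]R_{in}[i\omega]\Xi_G[i\omega]^\dag .
\]
Then $\rho_{\xi_{out},R_{out}}$ belongs to $\mathcal F$ and is the steady-state output state: for every field word $X$,
\[
\lim\Tr[\rho_{t,t_0}X]=\Tr[\rho_{\xi_{out},R_{out}}X].
\]
\end{theorem}

As usual for square-integrable signals, the relation between the transformed pulses holds almost everywhere on the imaginary axis. It also holds at every $s$ where the Laplace integrals of $g_G$ and $\xi_{in}$ converge absolutely.

\begin{remark}\label{rem:sense}
No topology for the limit is specified in \cite{ZJ13}. We read states and their limits through expectations, because the vacuum is the only stationary state given by a density operator on Fock space. Indeed, such an operator commutes with time shifts, and its nonzero eigenvalues have finite multiplicity. It is therefore a mixture of eigenvectors of the shift group, and these are multiples of the vacuum $|0\rangle$.
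\end{remark}

\begin{remark}\label{rem:passive}
If in addition $G$ is passive ($C_+=0$, $\Omega_+=0$) and $\rho_{R_{in}}$ is the vacuum, then $\rho_{t,t_0}$ converges in trace norm to the pure state $P_{\xi_{out}}|0\rangle\langle0|P_{\xi_{out}}^\ast$. This is also shown in the Appendix.
\end{remark}

\emph{Example.} (Degenerate parametric amplifier, cf.\ \cite[Examples 2 and 4]{ZJ13}) Let $S=I_2$, $C=-B=\sqrt\kappa I_2$ and $A=-\frac12\Delta(\kappa,-\epsilon)$, where $0<\epsilon<\kappa$. With $d(s)=(s+\kappa/2)^2-\epsilon^2/4$,
\[
\Xi_G[s]=\frac1{d(s)}\begin{bmatrix}s^2-(\kappa^2+\epsilon^2)/4&-\kappa\epsilon/2\\-\kappa\epsilon/2&s^2-(\kappa^2+\epsilon^2)/4\end{bmatrix}.
\]
A single photon with a real pulse $\nu$ of unit norm has $\xi_{in}=\nu I_2$ and $R_{in}[i\omega]=\mathrm{diag}(1,0)$. Theorem \ref{thm:main} gives $\xi_{out}[s]=\nu[s]\Xi_G[s]$. The lower right entry of $R_{out}[i\omega]$ is $\kappa^2\epsilon^2/(4|d(i\omega)|^2)>0$. The Gaussian part of the output is thus not the vacuum, so the situation of Remark \ref{rem:sense} already arises for one photon in one channel.

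\section{Conclusions}

We have derived the photon-Gaussian transfer theorem for asymptotically stable quantum linear systems from the substitution $\Phi(f)\mapsto\Phi(\G^\dag f)$. Applied to the Gaussian state, it gives the spectral relation. Combined with $\G^\dag J\G=J$, it gives the pulse relation, and normalization follows by evaluating on the identity. The number of factors in $P_\xi$ plays no part, so the same proof applies to any finite product of field operators, including the factorizable multi-photon inputs of \cite{Zhang14}.

\appendix[Proofs]

\emph{Proof of Theorem \ref{thm:main}:} For a field word $X$, let $\alpha(X)$ be the word obtained by replacing every $\Phi(f)$ with $\Phi(\G^\dag f)$. This substitution respects products. It respects adjoints, because $g_G$ is doubled-up and so $\G^\dag\bar f=\overline{\G^\dag f}$. It preserves the commutators (\ref{eq:ccr}), because $\G J\G^\dag=J$.

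\emph{Step 1: the Gaussian part.} The operators $\Phi(\G^\dag f)$ thus form a canonical field. In the state $\rho_{R_{in}}$ this field satisfies (\ref{eq:gauss}) with $R=R_{out}$, since $(\G^\dag f,R_{in}\G^\dag h)=(f,R_{out}h)$. So $R_{out}$ defines a zero-mean stationary Gaussian state, and for every field word $W$,
\begin{equation}\label{eq:step1}
\E_{R_{in}}[\alpha(W)]=\E_{R_{out}}[W].
\end{equation}

\emph{Step 2: the pulses.} The matrix $\xi_{out}=g_G\ast\xi_{in}$ is doubled-up, and its columns $\G\xi_{in}^k$ lie in $\HH$. It is therefore a pulse matrix. By (\ref{eq:flat}), $\G^\dag J\xi_{out}^k=\G^\dag J\G\xi_{in}^k=J\xi_{in}^k$. Applying this to each factor in (\ref{eq:P}) gives
\begin{equation}\label{eq:step2}
\alpha(P_{\xi_{out}})=P_{\xi_{in}} .
\end{equation}

\emph{Step 3: the limit.} Let $X$ be a field word. By Lemma \ref{lem:steady}, the coefficients of the word $P_{\xi_{in}}^\ast U^\ast XUP_{\xi_{in}}$ converge to those of $P_{\xi_{in}}^\ast\alpha(X)P_{\xi_{in}}$. Hence
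\begin{align*}
\lim\Tr[\rho_{t,t_0}X]
&=\E_{R_{in}}[P_{\xi_{in}}^\ast\,\alpha(X)\,P_{\xi_{in}}] &&\text{by (\ref{eq:finite}) and Lemma \ref{lem:wick}}\\
&=\E_{R_{in}}[\alpha(P_{\xi_{out}}^\ast XP_{\xi_{out}})] &&\text{by (\ref{eq:step2})}\\
&=\E_{R_{out}}[P_{\xi_{out}}^\ast XP_{\xi_{out}}] &&\text{by (\ref{eq:step1}).}
\end{align*}
For $X=I$, the first line equals $1$ because the input is in $\mathcal F$. The last line then gives (\ref{eq:norm}) for the output, so $\rho_{\xi_{out},R_{out}}\in\mathcal F$. For general $X$, the last line is $\Tr[\rho_{\xi_{out},R_{out}}X]$. \hfill$\blacksquare$

\medskip
\emph{Proof of Remark \ref{rem:passive}:} Put $\psi=|\phi\rangle\otimes|0\rangle$ and $D=P_{\xi_{in}}-U^\ast P_{\xi_{out}}U$. Then
\[
\|UP_{\xi_{in}}\psi-P_{\xi_{out}}U\psi\|^2=\E_{R_{in}}[D^\ast D].
\]
Expand $D^\ast D$ into four words. By Lemmas \ref{lem:steady} and \ref{lem:wick} and (\ref{eq:step2}), the expectation of each tends to $1$, so their signed sum tends to $0$. For a passive system, $L|\phi\rangle=0$ and $|\phi\rangle$ is an eigenvector of $H$, so $U\psi$ equals $\psi$ up to a phase. The joint state therefore converges in trace norm to the projection onto $P_{\xi_{out}}\psi$. Taking the partial trace proves the claim. \hfill$\blacksquare$

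\end{document}
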